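# Hardness of Beating Random Sampling in Data Selection, Even When a Tiny Perfect Coreset Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching methods shorten training by looking for a small weighted subset of the data whose gradient is close to the full gradient. Their promise is to exploit whatever redundancy the given data set has. We prove that, under the randomized Exponential Time Hypothesis, no efficient method can guarantee this. There are data sets of $n$ examples in which $k$ examples reproduce the full gradient and the trained model exactly, yet no efficient algorithm finds a subset that improves on random sampling by any constant factor. This holds if the algorithm may select $g(k)$ examples for any computable function $g$, or as many as $n^{1/k^3}$. It holds for arbitrary real weights, and for subsets that are reselected during training. The proof shows that it is hard to distinguish a sparse matrix with $k$ columns summing to zero from a lossless expander. As a by-product, sparse regression and the minimum distance, nearest codeword and shortest vector problems have no fixed-parameter approximation within any computable function of the optimum.

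## 1. Introduction

The cost of fitting a model grows with the number of training examples, and many examples in a large data set appear to be redundant. Consider the regularized risk

$$F(w)=\frac1n\sum_{i=1}^n f_i(w)+\frac\mu2\|w\|^2,\qquad w_*=\arg\min_w F(w).\tag{1}$$

Mirzasoleiman, Bilmes and Leskovec (2020) proposed to train on the smallest subset $S$ that has weights $\gamma_j$ with

$$\max_{w\in\mathcal W}\Big\|\frac1n\sum_{i=1}^n\nabla f_i(w)-\sum_{j\in S}\gamma_j\nabla f_j(w)\Big\|\le\epsilon .\tag{2}$$

Classical coreset theory asks for a size that suffices for every data set. Problem (2) asks for the best size for the data set at hand. Their method, CRAIG, replaces the error by a facility location upper bound and obtains a logarithmic approximation for that surrogate. This leaves open what can be guaranteed for (2) itself.

The natural baseline is a random sample of $m$ examples, whose error is of order $1/\sqrt m$. We study a very weak form of the question. *If a handful of examples trains exactly as well as the whole data set, can an efficient algorithm find a subset, possibly far larger, that is better than random?*

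A negative answer has to overcome three obstacles. First, the budget $m$ may exceed the size $k$ of the perfect subset by an arbitrary amount. Standard gap reductions encode pairwise constraints among $k$ choices, and their analysis ends once the budget suffices to satisfy each constraint separately. Second, matching the constant of random sampling requires that almost no cancellation occur among the selected gradients, whatever the signs of the weights. Third, the deviations of all $n$ gradients from their mean must nevertheless cancel exactly.

Here we show that the answer is negative, assuming the randomized Exponential Time Hypothesis (rETH). On normalized data, random sampling has root mean square error $1/\sqrt{m+1}$. We prove that no efficient algorithm guarantees $(1-\delta)/\sqrt{m+1}$, for any fixed $\delta>0$, even when a perfect subset of size $k$ exists (Theorem 6). The algorithm may choose any $m\le\max\{g(k),n^{1/k^3}\}$. For polynomial-time algorithms, the perfect subset can have size $(\log\log n)^{O(1)}$ while the budget is $n^{1/(\log\log n)^{O(1)}}$.

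The obstruction is not specific to gradient matching. For logistic and ridge regression, the same bound applies to the distance between the trained model and $w_*$, whatever rule is used to select the examples (Theorem 7).

The main new step is a counting argument. Suppose that *small* sets of columns in our construction cannot cancel. We show that *large* cancelling sets then have very short descriptions, so there are few of them. Randomly deleting columns destroys them all. A perfect subset, if there is one, survives often enough that we can afford to repeat the experiment.

## 2. Related Work

Gradient matching has been developed through matching pursuit (Killamsetty et al., 2021) and sparse optimization over training trajectories (Liu et al., 2026). Benchmarks find random selection to be a strong baseline (Guo et al., 2022). Ayed and Hayou (2023) prove limitations for methods that rank examples by a score. Our result applies to all efficient methods.

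The rate $1/\sqrt m$ is Maurey's (Pisier, 1981). It is tight on data sets that have no small coreset (Mirrokni et al., 2017). It can be improved when the dimension or approximate rank is small compared with $m$ (Karnin and Liberty, 2019; Carrell et al., 2025). We consider high-dimensional data that do have a small coreset.

Sparse regression is NP-hard (Natarajan, 1995). Foster et al. (2015) show that it remains quasi-NP-hard when the sparsity is relaxed by a factor $2^{\log^{1-\delta}n}$, on instances in which $k$ is large. With $k$ as a parameter, constant-factor hardness for coding and lattice problems is due to Bhattacharyya et al. (2021) and Bennett et al. (2023). To our knowledge, the factors previously excluded for these problems are at most a fixed power of $k$. Applebaum et al. (2010) *assume* an average-case statement similar to our Theorem 5. We derive a worst-case statement from rETH.

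Several of our ingredients are known. Encoding consistency by linear equations goes back to Arora et al. (1997). Assignments to large random blocks are used by Aaronson et al. (2014) and Dinur and Manurangsi (2018), and the second half of the proof of Lemma 2 adapts the agreement argument of the latter. Chalermsook et al. (2017) use random deletion to remove bicliques. Lemma 1 uses the expander inequality of Berinde et al. (2008). The count of cancelling sets of all sizes (Lemma 3) and its consequences are, to our knowledge, new.

## 3. Data Sets That Hide a Perfect Coreset

We first give a combinatorial condition under which a subset is no better than a random one. We then build data from a constraint satisfaction problem. If the problem is satisfiable, the data have a perfect coreset. If it is far from satisfiable, every subset within the budget meets the condition.

### 3.1 Lower Bound on the Estimation Error

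Call $x_1,\dots,x_n\in\mathbb R^d$, with mean $\bar x$, a *normalized data set* if $\|\bar x\|=1$ and each $x_i-\bar x$ is a unit vector orthogonal to $\bar x$. A *perfect $k$-coreset* is a set of $k$ examples with mean $\bar x$. For $S\subseteq[n]$, define

$$\operatorname{err}(S)=\min_{\gamma\in\mathbb R^S}\Big\|\bar x-\sum_{j\in S}\gamma_jx_j\Big\| .$$

Draw $m$ examples independently and uniformly, and give each draw weight $1/(m+1)$. The squared bias is $1/(m+1)^2$ and the variance is $m/(m+1)^2$. Hence

$$\mathbb E\,\operatorname{err}(S)^2\le\frac1{m+1}.\tag{3}$$

Throughout, $h$ is a large integer, $D=h^{16}$ and $k=D+1$. A *balanced matrix* $A$ has entries in $\{0,\pm1\}$, exactly $D$ nonzero entries per column, no zero row, and columns $A_1,\dots,A_n$ that sum to zero. It defines the normalized data set

$$x_i=\big(1,\;A_i/\sqrt D\big),\qquad \bar x=(1,0).\tag{4}$$

Any $k$ columns that sum to zero form a perfect $k$-coreset.

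For a set $X$ of columns, let $\Gamma(X)$ be the set of rows in which some member of $X$ is nonzero. Call $S$ *expanding* if

$$|\Gamma(X)|\ge(1-1/h)\,D\,|X|\qquad\text{for all }X\subseteq S.$$

By Hall's theorem, this holds exactly when the columns of $S$ can be assigned disjoint sets of $(1-1/h)D$ of their rows. So whether a given $S$ is expanding can be tested in polynomial time.

**Lemma 1.** *If $S$ is expanding and $|S|=m$, then the data set (4) has $\operatorname{err}(S)\ge(1-2/h)/\sqrt{m+1}$.*

### 3.2 The Construction

An instance $\psi$ of *Gap-CSP* has $N$ variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$, and constraints on pairs of variables. Each variable occurs in at least one and at most $\Delta$ constraints. In a YES instance, some assignment satisfies all the constraints. In a NO instance, every assignment violates at least $\varepsilon_0N$ of them. Here $\Delta$ and $\varepsilon_0$ are fixed constants.

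We assume that $N\ge D^8$ and that $h$ is large enough in terms of $\Delta$ and $\varepsilon_0$. Set

$$q=h^3,\quad \zeta=D^{-3},\quad B=\big\lceil|\Sigma|^{N/(hD)}\big\rceil,\quad M=B^{1/(2k)},\quad T=B^{(2\Delta+8)k},$$

$$r_0=\frac D{4h^2},\qquad r_1=\frac D{2h}.$$

Note that $B\ge2^{D^6}$.

**Blocks.** For each $u\in[k]$, form a block $C_u$ by including each constraint independently with probability $1/h$. Let $V_u$ be the set of variables that occur in $C_u$. With probability at least $0.99$, the following hold (Appendix A.1).

- **(B1)** $|V_u|\le2\Delta N/h$ for every $u$.
- **(B2)** Any $q$ blocks together contain all but at most $\zeta N$ constraints.
- **(B3)** For any $q$ disjoint pairs $\{v,v'\}\subseteq[k]$, the sets $V_v\cap V_{v'}$ together contain all but at most $\zeta N$ variables. In particular, so do any $2q$ of the sets $V_v$.
- **(B4)** For any $Q\subseteq[k]$ with $|Q|\ge r_1$, all but at most $\zeta N$ variables lie in at least $r_0$ of the sets $V_v$, $v\in Q$.

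**Views.** A *view* of block $u$ is an assignment $a:V_u\to\Sigma$ that satisfies $C_u$. Views of different blocks count as distinct objects. Two views, of the same block or of different blocks, are *far* if they differ on more than $\zeta N$ of their common variables. A set of views is *separated* if any two of its members from the same block are far.

**Columns.** There is a row for each pair $\{u,v\}\subseteq[k]$ and each assignment to $V_u\cap V_v$. The column of a view $a$ of block $u$ has one nonzero entry for each *slot* $v\ne u$. This entry equals $\operatorname{sign}(v-u)$ and lies in the row $(\{u,v\},a|_{V_u\cap V_v})$. The $k$ restrictions of a satisfying assignment therefore give columns that sum to zero.

> **Algorithm 1.** Construction of a balanced matrix
>
> **Input:** a Gap-CSP instance $\psi$ and an integer $h$.
>
> 1. Sample the blocks, aborting if (B1) fails. List all views.
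> 2. Color the views of each block with $B$ colors so that views of equal color are far.
> 3. Run $B^{6k}$ independent *trials*. In each trial, choose a uniform color for every block, and keep each view of the chosen color independently with probability $B^{-4}$.
> 4. Let $A^0$ consist of the kept columns, with separate rows for each trial. Add one column on $D$ new rows, so that $A^0$ is not empty.
> 5. Take $T$ copies of $A^0$ on separate rows, called *sheets*. Write $(\rho,\tau)$ for row $\rho$ of sheet $\tau$.
> 6. For each nonzero entry $(\rho,i)$ of $A^0$, draw a uniform permutation $\pi_{\rho i}$ of $[T]$. For each column $i$ and each $\tau\in[T]$, add a *balancing column* with entries $-A^0_{\rho i}$ in the rows $(\rho,\pi_{\rho i}(\tau))$.
>
> **Output:** the resulting matrix $A$, with zero rows deleted.

Step 2 can be done greedily, because the number of views of a block that are not far from a given one is at most $(e|\Sigma|/\zeta)^{\zeta N}\le B$. Step 6 makes every row sum to zero, so $A$ is balanced.

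### 3.3 From Small Budgets to Large Budgets

Call a nonempty set of views an *$r$-core* if each member shares at least $r$ of its rows with other members. Cores are the obstacles to expansion. The gap of $\psi$ excludes the small ones.

**Lemma 2.** *Let $\psi$ be a NO instance and assume (B1)–(B4). Every separated $r_0$-core has more than $hD$ members.*

This covers budgets only about $h$ times larger than $k$. Larger cores may exist, but there are few of them.

**Lemma 3.** *Under the same assumptions, the number of separated $r_1$-cores with $s\le M$ members is at most $B^{3s}$.*

Describing one view takes about $N/h$ symbols. Lemma 3 says that inside a core, $O(N/(hk))$ symbols per view suffice. The reason is that the views forced to agree on a typical variable form an $r_0$-core themselves. By Lemma 2 there are more than $hD$ of them, and one symbol serves them all.

This saving of a factor $k$ is what the reduction needs. Keeping views with probability $B^{-4}$ removes all $r_1$-cores of size at most $M$. Recovering $k$ specified views then takes only $B^{O(k)}=|\Sigma|^{O(N/h)}$ trials, far fewer than the $|\Sigma|^N$ assignments of $\psi$.

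## 4. Hardness Analysis

We state the complexity assumption, analyze the construction, and then turn to gradient matching and training. Proofs are given in the appendices.

### 4.1 The Complexity Assumption

rETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $2^{cN}$. We use two published consequences.

**Fact.** *There are constants $\Delta$, $\varepsilon_0>0$ and $C_0\ge1$ such that, under rETH, no randomized algorithm solves Gap-CSP*

- *(a) in time $\varphi(N)\,|\Sigma|^{O(N^{1-c})}$, for any $c>0$ and any computable $\varphi$ (Guruswami et al., 2025; sharpened by Bafna et al., 2025);*
- *(b) in time $2^{O(N/\log^{C_0}N)}$, over a certain fixed alphabet (Dinur, 2007, with the sparsification lemma of Impagliazzo et al., 2001).*

Both results are proved by reductions from 3SAT, so they apply to randomized algorithms. Both produce sparse instances. The degree bound then follows from the usual expander replacement (Papadimitriou and Yannakakis, 1991), which keeps the alphabet.

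Call a randomized algorithm *efficient* if it runs in time $\varphi(k)\,(nd)^{O(k^{1/32})}$ on inputs of size $d\times n$, for some computable $\varphi$. This includes all polynomial-time and all fixed-parameter algorithms. For comparison, exhaustive search examines $n^k$ subsets.

### 4.2 Cancellation versus Expansion

The problem *Cancel-or-Expand* takes a balanced matrix with $n\ge2^{k^4}$ columns. It asks to distinguish the following cases.

- **YES:** some $k$ columns sum to zero.
- **NO:** every set of at most $n^{1/k^3}$ columns is expanding.

**Theorem 4.** *Algorithm 1 runs in time $|\Sigma|^{O(N/h)}$. With probability at least $0.9$, it outputs an instance of Cancel-or-Expand that has $n\ge2^{N/h}$ columns and the same answer as $\psi$.*

**Theorem 5.** *Assume rETH.*

- *(i) No efficient algorithm solves Cancel-or-Expand.*
- *(ii) For some constant $C$, no randomized polynomial-time algorithm solves it on instances with $k\le(\log\log n)^C$.*

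*Both statements remain true if $h$ is required to exceed any fixed constant.*

Theorem 4 is unconditional. Part (ii) of Theorem 5 uses only part (b) of the Fact.

### 4.3 Hardness of Gradient Matching

Fix any computable function $g$ with $g(k)\ge k$. Call a size $m$ *admissible* if $m\le\max\{g(k),n^{1/k^3}\}$.

**Theorem 6.** *Assume rETH and fix $\delta\in(0,1)$. No efficient algorithm, given $k$ and a normalized data set that has a perfect $k$-coreset, outputs with probability at least $2/3$ a set $S$ of admissible size $m$ with*

$$\operatorname{err}(S)\le\frac{1-\delta}{\sqrt{m+1}}.$$

*For polynomial-time algorithms and sizes $m\le n^{1/k^3}$, this holds even under the promise $k\le(\log\log n)^C$.*

By (3), the threshold is exact, including its constant. The algorithm chooses $m$ itself and does not have to supply weights. The best real weights are granted to it afterwards.

To relate this to Problem (2), take the hinge loss $f_i(w)=\max\{0,1-\langle w,x_i\rangle\}$ on $\mathcal W=\{\|w\|\le1/2\}$. Then $\nabla f_i=-x_i$ throughout $\mathcal W$, so the least error in (2) for a set $S$ is $\operatorname{err}(S)$. A perfect coreset solves (2) with $\epsilon=0$ and equal weights. Hence the optimum of (2) cannot be efficiently approximated within any computable function of itself, even when the error is relaxed almost to that of random sampling. In particular, the logarithmic guarantee that CRAIG has for its surrogate cannot be obtained for (2) by any efficient method.

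### 4.4 Hardness of Training on a Subset

Let $f_i(w)=\ell(\langle w,x_i\rangle)$, where $\ell$ is convex and differentiable with $\ell'(0)\ne0$, and let $\mu>0$. This covers logistic and ridge regression with labels $\pm1$, where $x_i$ is the feature vector multiplied by its label.

**Theorem 7.** *On a normalized data set, $w_*$ is a nonzero multiple of $\bar x$, and the following hold.*

- *(i) Solving (1) on a perfect coreset gives exactly $w_*$.*
- *(ii) Solving (1) on $m$ independent uniform examples gives a model $\hat w$ with $\mathbb E\|\hat w-w_*\|^2\le\|w_*\|^2/m$.*
- *(iii) Assume rETH, fix $\delta\in(0,1)$, and promise that a perfect $k$-coreset exists. No efficient algorithm outputs, with probability at least $2/3$, a set of examples of admissible size $m$ whose span contains a point $w$ with*
$$\|w-w_*\|\le\frac{1-\delta}{\sqrt{m+1}}\,\|w_*\|.$$

The span in (iii) contains the minimizer of every nonnegatively weighted version of (1) on the selected examples. It also contains every iterate of unprojected incremental gradient, SGD with momentum, SAGA or SVRG started at zero. This remains true for arbitrary orders and per-example stepsizes. It also remains true when subsets are reselected during training, with $m$ counting the distinct examples used in updates. Coordinatewise methods such as Adam can leave the span and are not covered by (iii).

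## 5. Further Consequences

**Large budgets.** Subsets are often selected class by class. Consider $P$ classes, each a copy of a normalized data set placed in its own coordinates, and define $\operatorname{err}$ using the overall mean. By (3), drawing $m/P$ examples per class gives $\mathbb E\operatorname{err}^2\le1/(m+P)$.

**Corollary 8.** *Assume rETH and fix $\theta,\delta\in(0,1)$. No randomized polynomial-time algorithm, given such data and a budget $m$, guarantees error at most $(1-\delta)/\sqrt{m+P}$. This holds even if $m\ge n^\theta$ and error zero is attainable with $m/n^{1/(\log\log n)^{C'}}$ examples, where $C'$ is a constant.*

**Codes and lattices.** Theorem 6 is already a statement about sparse regression with target $\bar x$. The same matrices apply to three other problems.

**Corollary 9.** *Assume rETH and let $g$ be computable. For each of the following, no efficient algorithm distinguishes optimum at most $k$ from optimum greater than $g(k)$:*

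- *the minimum distance of a linear code over any fixed finite field;*
- *the distance to the nearest codeword over any fixed finite field;*
- *the least value of $\|\gamma\|_p^p$ over nonzero vectors $\gamma$ of an integer lattice, for any fixed $1\le p<\infty$.*

## 6. Conclusion

Under rETH, random sampling gives the best guarantee available to an efficient selection method on normalized data, at every admissible budget, even when a tiny subset is perfect. A guarantee of doing better must use more than the existence of a good coreset, for example low dimension or cluster structure.

The result concerns the worst case. The hard data sets have dimension larger than the budget, and we have not optimized the exponents. It does not contradict the speedups observed on natural data. It remains open whether the budget can be raised to a fixed power of $n$ while $k$ stays tiny.

## Appendix A. Analysis of the Construction

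### A.1 Properties of the Blocks

For a fixed variable $j$, the events $j\in V_u$ are independent over $u$. Each has probability between $1/h$ and $\Delta/h$. In particular, $\mathbb E|V_u|\le\Delta N/h$.

Fix the indices in (B2), (B3) or (B4). The probability that a given constraint or variable is exceptional is at most, respectively,

$$(1-1/h)^q,\qquad(1-1/h^2)^q,\qquad\exp\big(-D/(16h^2)\big).$$

The last bound is Chernoff's, since the mean count is at least $2r_0$. All three are at most $e^{-h}$. So the expected number of exceptions is at most $\Delta Ne^{-h}\le\zeta N/2$.

There are at most $\Delta N$ constraints, and their block memberships are independent. Changing the memberships of one constraint changes each of these counts, and each $|V_u|$, by at most 2. By McDiarmid's inequality, a count exceeds its mean by $\zeta N/2$ with probability at most

$$\exp\big(-\zeta^2N/(8\Delta)\big)\le\exp\big(-D^2/(8\Delta)\big).$$

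There are at most $k+2\cdot2^k+k^{2q}\le2^{k+2}$ counts. A union bound proves (B1)–(B4). ∎

### A.2 Proof of Lemma 2

Suppose that $X$ is a separated $r_0$-core with $|X|\le hD=h^{17}$. Recall that $r_0=h^{14}/4$. An *incidence* is a pair $(a,v)$ consisting of a view $a\in X$ and one of its slots. Call it *crowded* if another member of $X$ from the same block as $a$ uses the same row at slot $v$.

**Step 1: few incidences are crowded.** Fix a block $u$, and let $s\ge1$ be the number of its views in $X$. For each slot $v$, the views crowded at $v$ fall into classes of size at least two, according to their row. In each class, choose a matching that covers at least half of the class, and label its edges $v$.

This gives a multigraph on the $s$ views in which the edges at any vertex have distinct labels. Its degree sum is at least half the number of crowded incidences in the block.

The ends of an edge labeled $v$ agree on $V_u\cap V_v$. Any two of the views are far, so by (B3) fewer than $2q$ edges join them. Keep one edge for each adjacent pair, and call the resulting simple graph $H$.

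Let $a\ne b$ have a common neighbor $c$ in $H$, with label $v$ on $ac$ and label $v'$ on $cb$. Then $v\ne v'$, and $a$ and $b$ agree on $V_u\cap V_v\cap V_{v'}$. As $c$ varies, each label occurs at most once as $v$ and at most once as $v'$. So each pair $\{v,v'\}$ meets at most two of the others. From $3q$ common neighbors we could choose $q$ disjoint pairs, and (B3) would imply that $a$ and $b$ are not far. Hence any two vertices have fewer than $3q$ common neighbors.

Let $\bar d$ be the average degree of $H$. Counting paths of length two and using convexity gives

$$\bar d(\bar d-1)\le3qs\le3h^{20},\qquad\text{so}\qquad\bar d\le2h^{10}.$$

The block therefore has at most $2\cdot2q\cdot\bar d\,s\le8h^{13}s$ crowded incidences. In total there are at most $8h^{13}|X|$.

**Step 2: the other incidences yield a good assignment.** A row is used by views of only two blocks. If it contains a crowded incidence, it contains at least two crowded incidences and at most one other. Such rows account for at most $12h^{13}|X|\le r_0|X|/2$ incidences.

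Every other shared row is used by exactly two members of $X$, one from each of its two blocks. Join these two members by an edge. Since $X$ is an $r_0$-core, the resulting graph $G$ has average degree at least $r_0/2=h^{14}/8$. It is simple, and each vertex has at most one neighbor in each block. Adjacent views agree on all their common variables.

If $a$ and $b$ have a common neighbor in block $v$, then they do not differ on any variable of $V_v$. Their common neighbors lie in distinct blocks. So by (B3), two far views have fewer than $2q$ common neighbors.

Let $d_c$ be the degree of $c$ in $G$, and let $e_c$ be the number of ordered far pairs among its neighbors. Then

$$\sum_c(d_c+e_c)\le D|X|+2q|X|^2\le3h^{20}|X|,\qquad\sum_cd_c^2\ge\frac{h^{28}}{64}|X|.$$

Choose $c$ with probability proportional to $d_c^2$, and then choose $q$ of its neighbors independently and uniformly. Two given draws are equal or far with probability

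$$\frac{\sum_c(d_c+e_c)}{\sum_cd_c^2}\le192\,h^{-8}.$$

There are fewer than $q^2=h^6$ pairs of draws. So there exist $q$ views, from distinct blocks, no two of which are far.

Give each variable its value in the first of these views that contains it, and an arbitrary value if none does. There are at most $q^2\zeta N$ variables on which two of the views differ. A constraint is satisfied if it lies in one of the $q$ blocks and contains no such variable. By (B2), the number of violated constraints is at most

$$\zeta N+\Delta q^2\zeta N<\varepsilon_0N.$$

This contradicts the assumption that $\psi$ is a NO instance. ∎

### A.3 Proof of Lemma 3

List a separated $r_1$-core as $a_1,\dots,a_s$. Its *pattern* records, for each $i$:

- the block $u_i$ of $a_i$;
- the set $Q_i$ of slots at which $a_i$ shares its row;
- for each $v\in Q_i$, an index $p(i,v)\ne i$ of a view that shares this row.

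We have $|Q_i|\ge r_1$ and $u_{p(i,v)}\in\{u_i,v\}$. Since $s\le M$, the number of patterns is at most

$$(ks^k)^s\le(k\sqrt B)^s\le B^s.$$

It remains to show that each pattern is realized by at most $B^{2s}$ lists.

Fix a pattern that has a realization. For each variable $j$, define a graph $G_j$ on $\{i:j\in V_{u_i}\}$. It has an edge between $i$ and $p(i,v)$ whenever $v\in Q_i$ and $j\in V_v$. Both ends are vertices of $G_j$, because $j\in V_{u_i}\cap V_v$. The graphs $G_j$ depend only on the pattern.

In every realization, the two ends of an edge of $G_j$ give $j$ the same value. A realization is therefore determined by one symbol for each connected component of each $G_j$. If $\kappa$ is the total number of these components, there are at most $|\Sigma|^\kappa$ realizations.

Call a vertex $i$ of $G_j$ *deficient* if fewer than $r_0$ slots $v\in Q_i$ have $j\in V_v$. By (B4), each $i$ is deficient for at most $\zeta N$ variables $j$. So at most $\zeta Ns$ components, over all $j$, contain a deficient vertex.

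Consider a component with no deficient vertex, and its views in any one realization. Each of them shares at least $r_0$ rows with other views of the same component. They form a separated $r_0$-core, so by Lemma 2 the component has more than $hD$ vertices. Each $G_j$ therefore has at most $s/(hD)$ such components. Thus

$$\kappa\le\zeta Ns+\frac{Ns}{hD}\le\frac{2Ns}{hD},$$

and $|\Sigma|^\kappa\le B^{2s}$. ∎

### A.4 Proof of Theorem 4

Condition on (B1)–(B4).

**Size and time.** Each block has at most $|\Sigma|^{2\Delta N/h}\le B^{2\Delta k}$ views. So $A^0$ has $n_0$ columns, where $1\le n_0\le B^{(2\Delta+7)k}$. The output has $n=2n_0T$ columns, and

$$2^{k^4}\le2^{N/h}\le T\le n\le T^2=B^{(4\Delta+16)k}.$$

It follows that $n^{1/k^3}\le M$. The running time is $B^{O(k)}=|\Sigma|^{O(N/h)}$. This bound uses only (B1), which the algorithm checks.

**YES instances.** Fix a satisfying assignment. In one trial, all $k$ of its restrictions are kept with probability $B^{-5k}$. The probability that this happens in no trial is at most $\exp(-B^k)$. When it does happen, $A$ contains $k$ columns that sum to zero.

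**NO instances: the matrix $A^0$.** Fix the colors in one trial. The views of these colors form a separated set. An $r_1$-core is also an $r_0$-core, so by Lemma 2 any $r_1$-core among them has more than $hD$ members. By Lemma 3, the expected number of $r_1$-cores of size at most $M$ that are kept entirely is at most

$$\sum_{s>hD}B^{3s}B^{-4s}\le B^{-hD}.$$

So, except with probability $B^{6k-hD}$, no trial keeps such a core.

In that event, every nonempty set $X$ of at most $M$ columns of $A^0$ has a member that shares fewer than $r_1$ rows with the others. Removing such members one at a time gives

$$|\Gamma(X)|\ge(D-r_1)|X|.\tag{5}$$

The sheets have disjoint rows, so (5) also holds for sets of at most $M$ columns taken from several sheets.

**NO instances: the balancing columns.** Fix $s\le M$ balancing columns, and reveal the sheets of their $Ds$ entries one at a time. Each is uniform over at least $T-s$ values. It therefore repeats an earlier sheet with conditional probability at most $Ds/(T-s)\le T^{-1/2}$. The probability of at least $4s$ repeats is at most $2^{Ds}T^{-2s}$.

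There are at most $(n_0T)^s$ choices of the columns, and

$$\sum_{s\ge1}(2^Dn_0/T)^s\le0.01.$$

So with probability at least $0.99$, every set of $s\le M$ balancing columns meets at least $(D-4)s$ sheets.

**NO instances: all columns.** Let $X$ be a set of at most $M$ columns of $A$, consisting of $s$ balancing columns and $t$ others. By (5), the latter use at least $(D-r_1)t$ rows, and these rows lie in at most $t$ sheets. The balancing columns meet at least $(D-4)s-t$ other sheets, and use at least one row in each. Hence

$$|\Gamma(X)|\ge(D-r_1-1)t+(D-4)s\ge(1-1/h)D|X|.$$

The failure probabilities add up to less than $0.1$. ∎

## Appendix B. Proofs of the Hardness Results

### B.1 Proof of Lemma 1

The case $m=0$ is immediate. Otherwise fix $\gamma\in\mathbb R^S$, and number the columns of $S$ so that $|\gamma_1|\ge\dots\ge|\gamma_m|$. Let $e_i$ be the number of rows of column $i$ that are used by an earlier column.

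Expansion gives $\sum_{i\le t}e_i\le Dt/h$ for every $t$. Summation by parts then gives $\sum_ie_i|\gamma_i|\le(D/h)\|\gamma\|_1$. In each row, the absolute value of $A\gamma$ is at least that of its first term minus those of its later terms. Therefore

$$\|A\gamma\|_1\ge\sum_i(D-2e_i)|\gamma_i|\ge(1-2/h)D\|\gamma\|_1.$$

The vector $A\gamma$ has at most $Dm$ nonzero entries, so $\|A\gamma\|^2\ge\|A\gamma\|_1^2/(Dm)$. With $\sigma=\sum_i\gamma_i$, we obtain

$$\Big\|\bar x-\sum_i\gamma_ix_i\Big\|^2=(1-\sigma)^2+\frac{\|A\gamma\|^2}D\ge(1-2/h)^2\Big((1-\sigma)^2+\frac{\sigma^2}m\Big)\ge\frac{(1-2/h)^2}{m+1}.\qquad∎$$

### B.2 Proof of Theorem 5

Reduce the error probability of the supposed algorithm to $0.1$ by repetition, and apply it to the output of Algorithm 1. Instances of Gap-CSP with $N$ below any fixed constant are solved by exhaustive search.

For (i), take $h=\lfloor N^{1/128}\rfloor$, so that $N\ge D^8$. The matrix has at most $Dn$ rows, and $k^{1/32}=O(\sqrt h)$. The total time is a computable function of $N$ times

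$$|\Sigma|^{O(N/\sqrt h)}=|\Sigma|^{O(N^{1-1/256})}.$$

This contradicts part (a) of the Fact.

For (ii), take $h=\lceil\log^{C_0}N\rceil$. Since $n\ge2^{N/h}$, we have $k\le(\log\log n)^{16C_0+1}$ for large $N$. The total time is $2^{O(N/\log^{C_0}N)}$, which contradicts part (b).

In both cases, $h$ tends to infinity with $N$. ∎

### B.3 Proof of Theorem 6

Suppose that such a selection algorithm exists. We use it to solve Cancel-or-Expand for $h>2/\delta$.

If $n^{1/k^3}<g(k)$, then $n$ is bounded by a computable function of $k$, and we search exhaustively. Otherwise, run the algorithm on the data set (4), stopping it at its time bound. Answer YES exactly when it returns a set of at most $n^{1/k^3}$ columns that is not expanding. As noted in Section 3.1, this can be checked in polynomial time.

On a NO instance, we never answer YES. On a YES instance, the data set has a perfect $k$-coreset. So with probability at least $2/3$, the algorithm returns a set of admissible size with error at most $(1-\delta)/\sqrt{m+1}$. By Lemma 1, this set is not expanding. This contradicts Theorem 5(i).

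The last assertion follows in the same way from Theorem 5(ii), without the exhaustive search. ∎

### B.4 Proof of Theorem 7

Let $\lambda$ be the unique solution of $\mu\lambda+\ell'(\lambda)=0$. It is nonzero because $\ell'(0)\ne0$. Every example satisfies $\langle\bar x,x_i\rangle=1$.

For a multiset $S$ of examples with mean $\bar x_S$, let $F_S$ be the objective (1) on $S$. Then

$$\nabla F_S(\lambda\bar x)=\ell'(\lambda)\bar x_S+\mu\lambda\bar x=\mu\lambda(\bar x-\bar x_S).$$

This vanishes for the full data set and for a perfect coreset. Hence $w_*=\lambda\bar x$, and (i) holds.

Since $F_S$ is $\mu$-strongly convex, its minimizer lies within $|\lambda|\,\|\bar x-\bar x_S\|$ of $w_*$. For a uniform sample, $\mathbb E\|\bar x-\bar x_S\|^2=1/m$. This gives (ii).

Finally, the distance from $w_*$ to the span of the examples in $S$ equals $\|w_*\|\operatorname{err}(S)$. So (iii) follows from Theorem 6. ∎

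### B.5 Proof of Corollary 8

Take an instance from Theorem 5(ii) with $n_1$ columns and $h>4/\delta$. Put

$$M_1=n_1^{1/k^3},\qquad P=n_1^{\lceil1/(1-\theta)\rceil},\qquad m=P\lfloor\delta M_1/2\rfloor,$$

and use $P$ copies of (4) as the classes. Then $n=Pn_1$, and $m\ge P\ge n^\theta$. On a YES instance, $Pk$ examples give error zero, and $m/(Pk)\ge n^{1/(\log\log n)^{3C+1}}$ for large $n$.

Consider any selection of at most $m$ examples, with $m_i$ from class $i$. At least $(1-\delta/2)P$ classes have $m_i\le M_1$. Suppose that the selections in all these classes are expanding. Lemma 1 and the Cauchy–Schwarz inequality then give

$$\operatorname{err}^2\ge\frac{(1-2/h)^2}{P^2}\sum_{i:\,m_i\le M_1}\frac1{m_i+1}\ge\frac{(1-2/h)^2(1-\delta/2)^2}{m+P}>\frac{(1-\delta)^2}{m+P}.$$

So a successful algorithm reveals a non-expanding set of at most $M_1$ columns. As in Appendix B.3, this decides the instance. ∎

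### B.6 Proof of Corollary 9

A nonempty expanding set $X$ has $|\Gamma(X)|>D|X|/2$, so some row is used by exactly one of its members. Hence, on a NO instance, every nonzero solution of $A\gamma=0$, over any field, has more than $n^{1/k^3}$ nonzero entries. On a YES instance, there is a $0/1$ solution with $k$ nonzero entries.

As in Appendix B.3, we may assume that $n^{1/k^3}$ exceeds any given computable function of $k$. The claims now follow from Theorem 5(i):

- For minimum distance, use $A$ as a parity-check matrix.
- For lattices, use $\{\gamma\in\mathbb Z^n:A\gamma=0\}$, whose basis can be computed in polynomial time.
- For nearest codeword, use the equivalent problem of finding a sparsest solution with a given syndrome. Try each $-A_i$ as the syndrome for the remaining columns, repeating each call to make its error probability at most $1/(10n)$. On a YES instance, some choice has a solution of weight $k-1$. On a NO instance, every solution for every choice has weight greater than $n^{1/k^3}-1$. ∎
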